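\documentclass[12pt,oneside]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}

\begin{document}

\title[Alternation of one-set updates]{The Alternation Hierarchy of One-set Updates of a Closure System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A closure system on a fixed set of $n$ elements can be recorded as a history of updates. An addition makes a set closed, and a removal discards a closed set by imposing an implication that fails on it. The depth of a history counts the runs of updates of one type after the initial additions, so tables have depth $0$ and implicational bases have depth $1$. We prove that for every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For large $n$ and $1\le k\le 2^{cn}$, some system has a history of depth $k$ and length polynomial in $kn$, while after \emph{one} more update all histories of depth at most $k$ have length at least $(2-\varepsilon)^n$. The base $2$ is optimal. In contrast, a history of length $t$ in which each removal deletes a single meet-irreducible set can be replaced by a table with $O(t^3)$ rows, and the exponent $3$ is optimal. We also show that the largest growth of the $D$-basis under one addition is $3^{n/3}$, up to a polynomial factor.
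\end{abstract}

\maketitle

\section{Introduction}

A format for storing a knowledge base should survive small changes of the knowledge. For a definite Horn theory on a set $X$ of $n$ variables, whose models form a closure system $\F$, the smallest changes are to accept one new model and to reject an old one. Adaricheva and Ninesling \cite{AN18} study these \emph{one-set updates} with the requirement that the answer be in the same format as the input. They re-write the canonical direct basis and the $D$-basis after an addition, and the canonical direct basis after the removal of a meet-irreducible set. We ask how far this program can be extended if the answer is to remain short.

Earlier work settles the question for the two classical formats, a basis of implications and a table whose rows generate $\F$ by intersections. Each can be exponentially shorter than the other \cite{KKS}, and translation between them is not output-polynomial unless $\mathrm{P}=\mathrm{NP}$ \cite{B26}. A table grows polynomially under one update, whereas one addition may force every basis to become exponentially long. The latter fact, proved by Adaricheva, Sloan, Sz\"or\'enyi and Tur\'an \cite{ASST} and by Rudolph \cite{R17}, is the closest predecessor of our work. A similar growth is known for projections of functional dependencies \cite{FJT}.

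There is a natural remedy. One keeps the old basis and stores the added sets beside it. If some models are rejected later, one stores a further list of implications, and so on. The result is a description with alternating layers, from which closures are still computed in linear time. One would hope that a few layers are enough, so that a long record of updates could be tidied up from time to time at a moderate cost.

Our main result, Theorem \ref{main}, says that this is impossible as long as no new variables are introduced. Fix $\varepsilon>0$. For large $n$ and every $k$ from $1$ up to $2^{c(\varepsilon)n}$, there is a description with $k$ layers and size polynomial in $kn$ such that, after a single update, every description with $k$ layers has size at least $(2-\varepsilon)^n$. Since $2^n$ sets always suffice, the exponential rate is best possible. In particular, each further alternation of additions and removals can give an exponential saving, even when there are far more alternations than variables. The bound is unconditional. For $k=1$ it gives the growth found in \cite{ASST,R17} with the optimal base, and for $k\ge 2$ we know of no earlier bound of this kind.

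The proof uses several familiar ideas. Layered descriptions resemble decision lists \cite{Riv}, and we force a long alternating chain, as one does for the Boolean hierarchy \cite{Cai}. Our blocks with small intersections are a design in the sense of \cite{NW}. Blocks of logarithmic size are a known way to bring the base of a lower bound close to $2$, see \cite{MRW}. The difficulty specific to closure systems is that inner layers may use the variables as temporary storage, and outer layers may erase what was stored.

Section \ref{prep} defines the descriptions. The main theorem and the construction are in section \ref{construction}, and the lower bound is proved in section \ref{lower}.

In section \ref{bases} we return to the three classes of bases compared in \cite{AN18}. One addition enlarges a direct basis by a factor of at most $n$. We show that the worst factor is $3^{n/3}$ for the $D$-basis, up to a polynomial, and at least $(2-\varepsilon)^n$ for ordered direct bases.

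The removals in the main theorem may delete many sets at once. Section \ref{remove} treats the restricted removal of \cite{AN18}, which deletes one meet-irreducible set. If one starts from a table and allows only these removals, the hierarchy collapses: the final system has a table of cubic size, and this is sharp.

\section{Histories of updates}\label{prep}

A closure system on $X$ is a family $\F\subseteq 2^X$ that contains $X$ and is closed under intersections. Its closure operator is denoted by $\varphi$. An implication $B\to e$ has a body $B\subseteq X$ and a head $e\in X\setminus B$. It \emph{fails} on $Y$ if $B\subseteq Y$ and $e\notin Y$, and it \emph{holds in} $\F$ if it fails on no member of $\F$. A closed set $M\neq X$ is \emph{meet-irreducible} if it is not the intersection of two larger closed sets. We omit the braces of singletons, and refer to \cite{W17} for background.

There are two kinds of updates.
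\begin{itemize}
\item The \emph{addition} of a set $A\subsetneq X$ replaces $\F$ by $\F(A)=\F\cup\{F\cap A: F\in\F\}$. The new closure $\varphi_A(Y)$ equals $\varphi(Y)\cap A$ if $Y\subseteq A$, and $\varphi(Y)$ otherwise.
\item The \emph{removal} $B\to e$ deletes from $\F$ all sets on which $B\to e$ fails.
\end{itemize}

The second operation is the general form of rejecting a closed set $B$. Indeed, any closure system that omits $B$ satisfies $B\to e$ for some $e\notin B$. A maximal closed set on which $B\to e$ fails is meet-irreducible. Hence a removal can be carried out by deleting meet-irreducible sets one at a time, as proposed in \cite[Section 6]{AN18}.

\begin{definition}
A \emph{history} of $\F$ is a sequence of updates on $X$ that transforms $\{X\}$ into $\F$. Its \emph{length} is the number of updates. It has \emph{depth at most $k$} if it can be cut into consecutive, possibly empty, \emph{phases} $0,1,\dots,k$, where even phases consist of additions and odd phases of removals. We write $\ell_k(\F)$ for the least length of a history of $\F$ of depth at most $k$.
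\end{definition}

A history of depth $0$ is a table. Thus $\ell_0(\F)$ is the number of meet-irreducible sets, and $\ell_k(\F)\le \ell_0(\F)<2^n$. Adding the $n$ sets $X\setminus x$ produces $2^X$, so $\ell_1(\F)\le n+|\Sigma|$ for every basis $\Sigma$ of $\F$.

The following two observations apply to any history.
\begin{itemize}
\item[(O1)] A set can become closed only when one of its supersets is added. It can stop being closed only at a removal whose implication fails on it.
\item[(O2)] If $Y\to e$ holds at some moment but not at a later one, then a set $A$ with $Y\subseteq A$ and $e\notin A$ was added in between.
\end{itemize}
The second follows because the sets satisfying an implication are closed under intersections.

\begin{example}\label{storage}
Let $X=\{a_1,b_1,\dots,a_q,b_q,d\}$. Starting from $2^X$, impose all $a_i\to b_i$ and $b_1\dots b_q\to d$, and then add all sets $X\setminus b_i$. In the resulting system a set is non-closed exactly when it meets every pair $\{a_i,b_i\}$ and omits $d$. There are $2^q$ minimal non-closed sets, so every basis has at least $2^q$ implications. The history is short because it stores ``$a_i$ or $b_i$'' in the element $b_i$ and erases this information afterwards. A lower bound for histories must allow for such use of any element in any phase.
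\end{example}

Histories are a tractable format. The encoding below uses auxiliary variables, as do the extended implication sets of \cite{R17}, and we claim no novelty for it.

\begin{proposition}
Given a history of $\F$ of length $t\ge1$ and a set $Y$, one can compute $\varphi(Y)$ in time $O(nt)$.
\end{proposition}

\begin{proof}
Take variables $x^s$ for $x\in X$ and $0\le s\le t$, with implications $\emptyset\to x^0$ and $x^s\to x^{s-1}$. If update $s$ is the removal $B\to e$, include $B^s\to e^s$ and all $x^{s-1}\to x^s$. If it adds $A$, take a new variable $w^s$ and include
\[
x^{s-1}\to x^s\ \ (x\in A),\qquad x^s\to w^s\ \ (x\notin A),\qquad w^sx^{s-1}\to x^s\ \ (x\in X).
\]
Apart from the variables $w^s$, the models are exactly the chains $X=Y_0\supseteq\dots\supseteq Y_t$ such that $Y_s=Y_{s-1}$ satisfies $B\to e$ at a removal, and $Y_s\in\{Y_{s-1},Y_{s-1}\cap A\}$ at an addition. The last sets of these chains are the members of $\F$. So $\varphi(Y)$ can be read from the least model containing $Y^t$, which forward chaining finds in linear time \cite{DG}.
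\end{proof}

Depth $0$ is stable under one update, as is well known (see \cite{R17,W17}). An addition appends a row. After the removal $B\to e$ from a table with $m$ rows, the rows and pairwise intersections of rows that satisfy $B\to e$ form a new table, with at most $m^2$ rows. To see this, take a surviving closed set. Either all rows above it contain $e$, or one of these rows misses an element of $B$ and may be intersected with each of the others.

\section{One update of a history of given depth}\label{construction}

An update of the same type as phase $k$ increases $\ell_k$ by at most one. For $k\ge1$, an update of the other type can have almost the worst conceivable effect.

\begin{theorem}\label{main}
For every $\varepsilon\in(0,1)$ there are positive constants $c,\gamma,n_0$ such that, whenever $n\ge n_0$ and $1\le k\le 2^{cn}$, there are closure systems $\F$ and $\G$ on $n$ elements with the following properties.
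\begin{itemize}
\item[(1)] $\ell_k(\F)\le (kn)^\gamma$.
\item[(2)] $\G$ is obtained from $\F$ by one addition if $k$ is odd, and by one removal if $k$ is even.
\item[(3)] $\ell_k(\G)\ge(2-\varepsilon)^n$.
\end{itemize}
In particular, $\ell_{k+1}(\G)\le (kn)^\gamma+1$.
\end{theorem}

The construction has three stages.

\medskip
(I) \emph{The base set.} Let $\eta$ be the binary entropy function. Choose $\delta\le 1/10$ such that $1/\delta$ is an integer and
\begin{equation}\label{delta}
2^{(1-\delta)(1-\eta(4\delta))}>2-\varepsilon .
\end{equation}
Let $L$ be the least multiple of $2/\delta$ with $L\ge\delta^{-2}\ln(2kn)$, and put
\[
p=\left\lfloor\frac{n-2}{L+1}\right\rfloor,\qquad N=pL,\qquad h=\left(\tfrac12+2\delta\right)L .
\]
The numbers $L/2$, $\delta L$ and $h$ are integers. If $c$ is small and $n_0$ is large in terms of $\delta$, then $k\le 2^{cn}$ gives $p\ge 2^{4/\delta}$. Let $X$ be the disjoint union
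\[
X=U\cup Z\cup\{d,g\},\qquad U=\{1,\dots,L\}\times\mathbb{Z}_p,\qquad |Z|=n-2-N .
\]
Then $p\le|Z|\le p+L$. Since $n-N\le n/L+n/p+2$ and $\delta p\ge4$, for large $n$ we have
\begin{equation}\label{sizes}
N\ge(1-\delta)n,\qquad 2L+2\le\delta N .
\end{equation}

\medskip
(II) \emph{The partitions.} A \emph{label} is either the symbol $*$ or a pair $(j,e)$ with $1\le j\le k$ and $e\in X\setminus g$. There are at most $kn$ labels.

\begin{lemma}\label{design}
There are partitions $\Pi_\lambda$ of $U$ into blocks of size $L$, one for each label $\lambda$, such that blocks with different labels share fewer than $\delta L$ elements.
\end{lemma}

\begin{proof}
Choose vectors $v^\lambda\in\mathbb{Z}_p^L$ uniformly and independently. The blocks of $\Pi_\lambda$ are the sets $\{(i,v_i^\lambda+a):1\le i\le L\}$ for $a\in\mathbb{Z}_p$. Two labels $\lambda\ne\mu$ violate the claim only if $v^\lambda-v^\mu$ takes some value at least $\delta L$ times. The probability of this is at most
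\[
p\,2^Lp^{-\delta L}\le 2^Lp^{-\delta L/2}\le 2^{-L}.
\]
The number of pairs of labels is at most $(kn)^2<2^L$, so some choice has no violation.
\end{proof}

Call a set \emph{$\lambda$-heavy} if it is an $h$-element subset of a block of $\Pi_\lambda$. Fix a map $z\mapsto Q_z$ of $Z$ onto $\Pi_*$, and let
\[
\Gamma=\{T\cup C\to z:\ z\in Z,\ T\text{ is $*$-heavy},\ C\subseteq Q_z,\ |C|=L-h\}.
\]

\medskip
(III) \emph{The updates.} We call the phases of the following history \emph{layers}, to distinguish them from the phases of a competing history. Layer $0$ adds all sets $X\setminus x$ and so produces $2^X$. For $1\le j<k$, layer $j$ runs through all $e\in X\setminus g$ and all $(j,e)$-heavy sets $T$:
\begin{itemize}
\item if $j$ is odd, it performs the removal $T\to e$, provided that $e\notin T$;
\item if $j$ is even, it adds $X\setminus(T\cup e)$.
\end{itemize}
The end of the construction depends on the parity of $k$.
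\begin{itemize}
\item If $k$ is odd, layer $k$ consists of the removals in $\Gamma$ and the removal $Z\to d$. The \emph{last update} adds $U\cup d$.
\item If $k$ is even, the removals in $\Gamma$ are appended to layer $k-1$, and layer $k$ adds $X\setminus(T\cup d)$ for all $(k,d)$-heavy $T$. The \emph{last update} is the removal $Z\to d$.
\end{itemize}
Let $\F$ be the result of layers $0,\dots,k$, and let $\G$ be the result of applying the last update to $\F$.

Property (2) holds by definition. Each label has at most $n2^L$ heavy sets, so the layers contain at most $4kn^24^L$ updates. Since $4^L\le 4^{2/\delta}(2kn)^{2/\delta^2}$, property (1) follows. It remains to prove (3).

\section{Proof of the lower bound}\label{lower}

Suppose that $\Hs$ is a history of $\G$ of depth at most $k$ and length $t<(2-\varepsilon)^n$. We first choose a set $P$ that is far from all sets mentioned in $\Hs$. By testing $\Hs$ on small modifications of $P$, we then find an alternating chain of updates that does not fit into its phases.

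\begin{lemma}\label{generic}
If $n_0$ is large enough, there is $P\subseteq U$ with the following properties.
\begin{itemize}
\item[(a)] $\bigl||P\cap Q|-L/2\bigr|<\delta L$ for every block $Q$ of every partition.
\item[(b)] If $B$ is the body of a removal in $\Hs$ and $|(B\cap U)\setminus P|\le L$, then every $\Pi_\lambda$ has a block with fewer than $L-h$ elements of $B$. In particular, some $\lambda$-heavy set is disjoint from $B$.
\item[(c)] If $A$ is added in $\Hs$ and $|P\setminus A|\le L+1$, then $A$ contains a $\lambda$-heavy set for every label $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a uniformly random $P\subseteq U$ violates (a) on a given block with probability at most $2\exp(-2\delta^2L)\le 2(2kn)^{-2}$. There are at most $kn^2$ blocks, so at least $2^{N-1}$ sets satisfy (a).

For each update of $\Hs$, take the intersection with $U$ of its body or its added set. At most $2^{\eta(4\delta)N}$ subsets of $U$ lie within Hamming distance $4\delta N$ of this intersection. By \eqref{delta} and \eqref{sizes}, we have $t\,2^{\eta(4\delta)N}<2^{N-1}$ for large $n$. Hence some $P$ satisfies (a) and has distance greater than $4\delta N$ from all these intersections. By (a), $\bigl||P|-N/2\bigr|<\delta N$.

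For $B$ as in (b), we get
\[
4\delta N<|P|-|B\cap U|+2|(B\cap U)\setminus P|\le |P|-|B\cap U|+\delta N .
\]
Thus $|B\cap U|<(\frac12-2\delta)N=p(L-h)$. For $A$ as in (c), we get
\[
4\delta N<|A\cap U|-|P|+2|P\setminus A|\le|A\cap U|-|P|+\delta N .
\]
Thus $|A\cap U|>(\frac12+2\delta)N=ph$. Both claims follow by averaging over the $p$ blocks of $\Pi_\lambda$.
\end{proof}

Fix such a set $P$ and put $P^+=P\cup g$. The next lemma says that inserting or deleting one heavy set does not affect the other labels.

\begin{lemma}\label{local}
Let $e\in X$, let $\lambda$ be a label, and let $S$ be empty or heavy with a label different from $\lambda$.
\begin{itemize}
\item[(i)] $P^+\cup S\cup e$ contains no $\lambda$-heavy set and does not contain $Z$.
\item[(ii)] $P\setminus(S\cup e)$ has more than $L-h$ elements in each block of $\Pi_\lambda$. In particular, it meets every $\lambda$-heavy set.
\end{itemize}
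\end{lemma}

\begin{proof}
By Lemma \ref{design}, the set $S\cup e$ has at most $\delta L$ elements in a block of $\Pi_\lambda$. Combine this with Lemma \ref{generic}(a). The set in (i) has at most one element of $Z$, while $|Z|\ge2$.
\end{proof}

Every implication of the construction has body $Z$ or has a heavy set in its body, and those coming from the label $(j,e)$ have head $e$. So part (i) has the following consequence.
\begin{itemize}
\item[(iii)] The set $P^+$ is closed at every moment of the construction after layer $0$, including in $\G$. The same is true of every $W$ with $e\in W\subseteq P^+\cup S\cup e$, where $S$ is $(j,e)$-heavy.
\end{itemize}

\begin{definition}
Let $0\le j\le k$ and $e\in X\setminus g$. An update of $\Hs$ is a \emph{$(j,e)$-link} in either of the following cases.
\begin{itemize}
\item $j$ is odd, and the update is a removal $B\to e$ with $B\subseteq P^+\cup S$ for some $(j,e)$-heavy set $S$.
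\item $j$ is even, and the update adds a set $A$ with $e\notin A$ and $A\supseteq P^+\setminus(S\cup e)$. Here $S=\emptyset$ if $j=0$, and otherwise $S$ is $(j,f)$-heavy for some $f$.
\end{itemize}
\end{definition}

Lemma \ref{generic}(b) applies to the body of every odd link, and Lemma \ref{generic}(c) to the added set of every even link.

\begin{lemma}\label{odd}
Let $j<k$ be odd, and assume that $e=d$ if $j=k-1$. Every $(j,e)$-link is followed, in a later phase, by a $(j+1,e)$-link.
\end{lemma}

\begin{proof}
Let $B\to e$ and $S$ be as in the definition. Choose a $(j+1,e)$-heavy set $T$ disjoint from $B$, and put
\[
W=P^+\cup S\cup e,\qquad V=W\setminus(T\cup e).
\]
By (iii), $W$ is closed throughout layer $j+1$. That layer adds $X\setminus(T\cup e)$, so $V$ is closed after it. By (i), $V$ contains the body of no later removal of the construction. Hence $V\in\G$.

Since $B\subseteq V$, the implication $V\to e$ holds just after the link. It does not hold in $\G$. By (O2), $\Hs$ later adds a set $A\supseteq V$ with $e\notin A$. As $V\supseteq P^+\setminus(T\cup e)$, this addition is a $(j+1,e)$-link.
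\end{proof}

The step in the other direction has a second outcome, which accounts for temporary storage as in Example \ref{storage}.

\begin{lemma}\label{even}
Let $j\le k-2$ be even. Every $(j,e)$-link is followed, in a later phase, by a $(j+1,e)$-link or by a $(j,e')$-link for some $e'$.
\end{lemma}

\begin{proof}
Let the link lie in phase $i$, with $A$ and $S$ as in the definition. Choose a $(j+1,e)$-heavy set $T\subseteq A$, and put
\[
V=\bigl(P^+\setminus(S\cup e)\bigr)\cup T .
\]
Then $V\subseteq A$ and $e\notin V$. By (iii), $V\cup e\in\G$.

We claim that $V\notin\G$. Layer $j+1$ imposes $T\to e$, so $V$ is not closed after that layer. No set added in a later layer contains $V$, because by (ii) $V$ meets every heavy set used there. The set $U\cup d$ does not contain $V$ either, because $g\in V$. The claim follows from (O1).

Suppose that a phase of $\Hs$ later than $i$ adds a set $A'\supseteq V\cup e$. Then $A'\supseteq P^+\setminus S$. Choose any $e'\in X\setminus A'$. Since $g\in A'$, we have $e'\ne g$, and this addition is a $(j,e')$-link.

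Suppose now that there is no such addition. By (O1), $V\cup e$ is closed at the end of phase $i$ and at all later moments. The set $A$ is also closed at the end of phase $i$, hence so is $V=A\cap(V\cup e)$. Since $V\notin\G$, a later removal $B\to x$ fails on $V$. The set $V\cup e$ survives this removal, so $x=e$. Finally $B\subseteq V\subseteq P^+\cup T$, so the removal is a $(j+1,e)$-link.
\end{proof}

\begin{lemma}\label{chain}
Phase $k-1$ of $\Hs$ contains a $(k-1,d)$-link.
\end{lemma}

\begin{proof}
The implication $P^+\to d$ holds in $\{X\}$ but, by (iii), not in $\G$. So (O2) gives a $(0,d)$-link. Apply Lemmas \ref{odd} and \ref{even} repeatedly while the first index is less than $k-1$. Each step moves to a later phase, so the process ends, with a $(k-1,e)$-link for some $e$.

Exactly $k-1$ steps increase the first index. A step using the second outcome of Lemma \ref{even} leads from an addition to an addition, and so moves at least two phases forward. If such a step occurred, the final link would lie in phase $k+1$ or later, which is impossible. Therefore $e=d$. The phase of the final link is at least $k-1$, at most $k$, and of the same parity as $k-1$.
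\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(3)]
We derive a contradiction in each of two cases.

1) \emph{$k$ is even.} By Lemmas \ref{chain} and \ref{odd}, phase $k$ contains a $(k,d)$-link. It adds a set $A$ with $d\notin A$. No removal follows, so $A\in\G$. By Lemma \ref{generic}(c), $A$ contains a $*$-heavy set, and by (ii) it has more than $L-h$ elements in each $Q_z$.

All sets added in layer $k$ contain $Z$, so the implications of $\Gamma$ hold in $\G$. Hence $Z\subseteq A$. The last update imposes $Z\to d$, so $d\in A$, a contradiction.

2) \emph{$k$ is odd.} Let the link of Lemma \ref{chain} add $A$, with $S$ as in the definition. Choose a $*$-heavy set $T\subseteq A$ and put
\[
V=(P\setminus S)\cup T\subseteq A\cap U .
\]
By (i), no removal in a layer before $k$ has its body in $V\cup Z\cup d$. Consequently, a subset of $V\cup Z\cup d$ belongs to $\F$ exactly when it satisfies $\Gamma$ and $Z\to d$. In particular $V\cup Z\cup d\in\F$, and intersecting with $U\cup d$ gives $V\cup d\in\G$.

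On the other hand, $V$ contains $T$, and by (ii) it has more than $L-h$ elements in each $Q_z$. So $V\to d$ holds in $\F$. The added set $U\cup d$ satisfies it too, and therefore $V\notin\G$.

Phase $k$ of $\Hs$ has only removals. Hence both $V\cup d$ and $A$ are closed at the end of phase $k-1$, and so is their intersection $V$. It follows that phase $k$ has a removal $B\to x$ with $B\subseteq V$. No addition follows, so $B\notin\G$.

Now let $Z'=\{z\in Z:|B\cap Q_z|\ge L-h\}$. Since $B\subseteq P\cup T$, Lemma \ref{generic}(b) gives $Z'\ne Z$. Thus $B\cup Z'$ satisfies both $\Gamma$ and $Z\to d$, and so belongs to $\F$. Its intersection with $U\cup d$ is $B$. Hence $B\in\G$, a contradiction.
\end{proof}

\section{Addition of a set to binary-direct and ordered direct bases}\label{bases}

If $\Sigma$ is a direct basis of $\F$, the body-building formula gives a direct basis of $\F(A)$ with at most $n|\Sigma|$ implications \cite[Theorem 3.1]{AN18}. We now find the cost of weakening directness.

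A basis is \emph{ordered direct} if its implications can be listed so that one pass through the list computes the closure of any set \cite{ANR}.

\begin{corollary}
For every $\varepsilon\in(0,1)$ and all large $n$, there are a system $\F$ on $n$ elements and a set $A$ such that $\F$ has an ordered direct basis with $n^{O_\varepsilon(1)}$ implications, while every basis of $\F(A)$ has at least $(2-\varepsilon)^n$ implications.
\end{corollary}

\begin{proof}
Use the construction with $k=1$ and $\varepsilon/2$ in place of $\varepsilon$. The implications of $\Gamma$ have bodies in $U$ and heads in $Z$, so $\Gamma$ followed by $Z\to d$ is an ordered direct basis of $\F$. Every basis of $\G=\F(U\cup d)$ has at least $\ell_1(\G)-n$ implications.
\end{proof}

The binary-direct bases of \cite{AN18}, whose principal example is the $D$-basis, lie between these two classes. For the rest of this section $\F$ is \emph{reduced}, meaning that distinct elements have distinct closures, and $\emptyset$ is closed. Additions preserve both properties.

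Write $y\ge x$ if $x\in\varphi(y)$, and let $Y_\downarrow$ be the down-set generated by $Y$. The $D$-basis \cite{ANR} contains all binary implications $y\to x$ with $y>x$. It also contains $Y\to e$ whenever $Y$ is the set of maximal elements of a down-set $W$ with $e\notin W$ that is minimal among the down-sets whose closure contains $e$. In particular, if $e\in\varphi(Y)\setminus Y$, then the $D$-basis has an implication $C\to e$ with $C\subseteq Y_\downarrow$.

A graph is \emph{split} if its vertices can be partitioned into a clique and an independent set. We use the theorem of Couturier, Letourneur and Liedloff \cite{CLL} that a split graph on $n$ vertices has at most $3^{n/3}$ minimal dominating sets.

\begin{theorem}
Let $\F$ be a reduced system on $n$ elements with $\emptyset\in\F$, and let $\Sigma$ and $\Sigma'$ be the $D$-bases of $\F$ and $\F(A)$. Then
\[
|\Sigma'|\le 3n\cdot 3^{n/3}\,|\Sigma| .
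\]
\end{theorem}

\begin{proof}
Call $R\subseteq A$ \emph{irredundant} if for every $r\in R$ some element of $X\setminus A$ is below $r$ and below no other member of $R$. Form the split graph with clique $A$ and independent set $X\setminus A$, joining $a\in A$ to $x\notin A$ when $a\ge x$. If $R\neq\emptyset$ is irredundant, then $R\cup\bigl(X\setminus(A\cup R_\downarrow)\bigr)$ is a minimal dominating set, and it determines $R$. So there are at most $3^{n/3}+1$ irredundant sets.

The order $\ge_A$ of $\F(A)$ arises from $\ge$ by dropping the pairs $y\ge x$ with $y\in A$ and $x\notin A$. Hence $\Sigma'$ has at most $|\Sigma|$ binary implications.

Any other implication of $\Sigma'$ is given by a head $e$ and a minimal $\ge_A$-down-set $W$ with $e\in\varphi_A(W)$, where $e\notin W$. Choose $C\to e$ in $\Sigma$ with $C\subseteq W_\downarrow$. Every element of $C\setminus W$ lies outside $A$ and below an element of $W\cap A$. Take a minimal $R\subseteq W\cap A$ with $C\setminus W\subseteq R_\downarrow$. This set is irredundant. Choose $x\in W$, outside $A$ if possible, and put
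\[
Y=R\cup(C\setminus R_\downarrow)\cup x\subseteq W .
\]
Since $C\subseteq Y_\downarrow$, we have $e\in\varphi(Y)$. If $W\subseteq A$, then $e\in A$, and otherwise $Y\not\subseteq A$. In both cases $e\in\varphi_A(Y)$. By minimality, $W$ is the $\ge_A$-down-set generated by $Y$.

The implication is therefore determined by $C\to e$, $R$ and $x$. This gives $|\Sigma'|\le|\Sigma|+n(3^{n/3}+1)|\Sigma|$.
\end{proof}

An enlarged version of \cite[Example 5.1]{AN18} shows that the base $3^{1/3}$ cannot be lowered.

\begin{example}
For $q\ge2$, take the $n=3q+1$ elements $d$ and $a_i,a_i',z_i$, where $1\le i\le q$. Let $\Sigma$ consist of all $a_i\to z_i$ and $a_i'\to z_i$, together with $z_1\dots z_q\to d$. This is a $D$-basis of size $2q+1$. After adding $A=X\setminus\{z_1,\dots,z_q\}$, all singletons are closed. A set omitting $d$ implies $d$ exactly when it meets every triple $\{a_i,a_i',z_i\}$. So the new $D$-basis has $3^q=3^{(n-1)/3}$ implications with head $d$.
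\end{example}

\section{Removal of meet-irreducible sets}\label{remove}

Call a removal \emph{elementary} if it deletes exactly one set. These are the removals of \cite{AN18}: the deleted set $R$ is meet-irreducible, and one imposes $R\to e$ for an element $e\notin R$ of its upper cover.

One elementary removal may turn many lower covers of $R$ into new rows of the table, so one might expect exponential growth over a sequence of updates. In fact the growth is at most cubic, however often additions and removals alternate. Note that the rows of a starting table count as additions.

\begin{theorem}\label{cubic}
Suppose that $\F$ has a history with $a$ additions and $r$ removals, all removals being elementary. Then every meet-irreducible set of $\F$ is the intersection of one added set with at most two deleted sets. Consequently,
\[
\ell_0(\F)\le a\left(1+r+\binom r2\right).
\]
\end{theorem}

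\begin{proof}
Let $\F_0=\{X\},\F_1,\dots$ be the successive systems, with closure operators $\varphi_0,\varphi_1,\dots$. Let $M$ be meet-irreducible in $\F$, and let $s$ be the least index for which $M$ is a meet-irreducible member of $\F_s$.

Suppose that update $s$ adds $A$. Then $M\notin\F_{s-1}$, since otherwise it would already be meet-irreducible there. So $M=F\cap A$ with $F\in\F_{s-1}$ and $F\ne M$. Irreducibility gives $M=A$.

Suppose that update $s$ deletes $R$. In $\F_{s-1}$, the set $M$ is the intersection of two larger closed sets, and one of them must be $R$. Write $M=R\cap F'$. If some $E\in\F_{s-1}$ satisfied $M\subsetneq E\subsetneq R$, then $M=E\cap F'$ would be reducible in $\F_s$. Thus $R$ covers $M$ in $\F_{s-1}$.

We have $R\cap\varphi_0(M)=R$ and $R\cap\varphi_{s-1}(M)=M$. So there is $i<s$ with
\[
R\cap\varphi_{i-1}(M)\supsetneq M,\qquad R\cap\varphi_i(M)=M .
\]
Removals can only enlarge closures. Hence update $i$ adds a set $A\supseteq M$, and $M=R\cap F\cap A$, where $F=\varphi_{i-1}(M)$.

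If $F\notin\F_{s-1}$, then $F$ is a deleted set and we are done. Otherwise $R\cap F\in\F_{s-1}$ and $M\subsetneq R\cap F\subseteq R$. Since $R$ covers $M$, we get $R\cap F=R$, and so $M=R\cap A$.
\end{proof}

The exponent $3$ is attained.

\begin{example}
Let $q\ge2$ and $X=\{1,\dots,q\}^3$. Denote by $A_i$, $A_i'$ and $A_i''$ the planes on which the first, second and third coordinate, respectively, equals $i$. Starting from $\{X\}$, proceed as follows.
\begin{itemize}
\item[(1)] Add all $A_i$.
\item[(2)] For each $j$, add $A_j'$ and delete it at once. The lines $A_i\cap A_j'$ remain.
\item[(3)] Delete all $A_i$.
\item[(4)] For each $l$, add $A_l''$ and delete it at once.
\end{itemize}
Each deleted set is a maximal proper closed set at the time, so all removals are elementary. The final system consists of $X$, the $q^2$ lines $A_i\cap A_j'$, all singletons and $\emptyset$. Each point lies on exactly one of these lines, so every singleton is meet-irreducible. Thus $6q$ updates produce a system whose tables all have at least $q^3$ rows.
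\end{example}

Theorem \ref{cubic} does not cover a sequence that starts from a basis and continues with additions and elementary removals. We do not know whether every such sequence can be replaced by a history of bounded depth and polynomial length.

\end{document}
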